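# Fitting many subanalytic sets to a probability distribution

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\{A(\theta):\theta\in T\}$ be a semialgebraic or, more generally, globally subanalytic class of subsets of $\mathbb R^m$. We study the decay, as $k\to\infty$, of the optimal loss

$$W_k(P)=\inf_{\theta_1,\dots,\theta_k\in T}\int\varphi\big(d(x,A(\theta_1)\cup\dots\cup A(\theta_k))\big)\,P(dx).$$

Suppose that the discrepancy function $\varphi$ has the $\Delta_2$-property and that $P$ has a density on a globally subanalytic set $M$ covered by the class. Apart from a degenerate case, and under a moment condition at infinity and near a lower-dimensional set, we prove that

$$W_k(P)\asymp\varphi\big((k\log^\beta k)^{-1/\lambda}\big),$$

where $\lambda$ is rational and $\beta$ is an integer with $0\le\beta<\dim M$. The moment condition cannot be omitted. However, if $P$ itself is globally subanalytic and $\varphi(s)=s^r$, then a finite $r$-th moment is enough for $\log W_k(P)/\log k$ to have a limit, possibly $-\infty$. We identify this limit by a duality formula.

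*Mathematics Subject Classification.* 60E99, 62H30, 32B20, 94A29.

*Key words and phrases.* Approximation of distributions, parametric sets, loss-function, quantization, Zador's theorem, subanalytic sets.

## 1. Introduction

When a distribution is summarized by several simple sets, one wants to know how many of them are needed for a given accuracy.

For $k$-centres the answer is classical. If $P$ has a density on $\mathbb R^m$ and a finite moment of order greater than $r$, then the optimal $r$-th power loss is asymptotic to a multiple of $k^{-r/m}$ (Zador (1982); Bucklew and Wise (1982); Graf and Luschgy (2000)). On a compact $n$-dimensional manifold the rate is $k^{-r/n}$ (Gruber (2004)).

Much less is known for other shapes. Pärna, Lember and Viiart (1999) fitted $k$ circles. Käärik and Pärna (2004) proved existence and convergence of optimal unions of a fixed number of parametric sets. Rates in $k$ have been obtained for particular shapes. Canas, Poggio and Rosasco (2012) bound the quadratic loss of $k$ affine $n$-planes on an $n$-dimensional manifold by $O(k^{-4/n})$, and Li, Mukhopadhyay and Dunson (2022) estimate covering numbers for planes and spheres. In a different direction, Maříková and Walsberg (2015) showed that the Hausdorff dimension of a globally subanalytic metric space is rational when finite. We know of no published rate theorem for a general parametric class.

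We use the setting of Käärik and Pärna (2004), with the Euclidean distance $d$ on $\mathbb R^m$. Let $\mathcal A=\{A(\theta):\theta\in T\}$, let $\mathcal A_k$ consist of the unions of $k$ members of $\mathcal A$, and put

$$W(A,P)=\int\varphi(d(x,A))\,P(dx),\qquad W_k(P)=\inf_{A\in\mathcal A_k}W(A,P).$$

We call $A_\delta(\theta)=\{x:d(x,A(\theta))\le\delta\}$ a *tube*.

**Definition 1.1.** A subset of a Euclidean space is *tame* if it is globally subanalytic, that is, subanalytic as a subset of the real projective space. A map is tame if its graph is tame. A family of sets $E_z$ is tame if $\{(z,x):x\in E_z\}$ is tame.

Semialgebraic sets and compact real-analytic submanifolds are tame. For an arbitrary tame class we ask:

1) does $W_k(P)$ have a definite rate of decay,
2) can the rate be found by examining one approximating set at a time?

If all tubes are small, then many are needed, which gives a lower bound. The difficulty lies in the converse. For balls, the triangle inequality turns a maximal packing into a covering. Tubes have no such property: they may be long, singular or disconnected, and the largest ones may all overlap in the same place.

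Our construction is to choose a test region at random and take a member of $\mathcal A$ that fits this region almost optimally. We show that this choice can be made tame. Tameness then forces the chosen tubes to spread evenly outside a thin set. Random selection itself is standard in quantization (Pierce (1970); Zador (1982)), as is the comparison of coverings with fractional coverings (Lovász (1975)).

Section 2 collects properties of integrals and suprema over tame families. In Section 3 we find the exact order of $W_k(P)$ for densities on tame sets, under a non-degeneracy condition and a moment condition (Theorem 3.1). In Section 4 we iterate the construction inside the thin set. This determines the exponent of the $r$-th power loss for every tame distribution with a finite $r$-th moment (Theorem 4.1).

## 2. Tame classes of approximative sets

### 2.1. Assumptions

The following conditions hold throughout.

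**A1.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and not identically zero. It satisfies $\varphi(0)=0$ and $\varphi(2s)\le2^r\varphi(s)$ for some $r>0$.

**A2.** $\mathcal A$ is a non-empty tame family of non-empty subsets of $\mathbb R^m$.

*Comments.* By A1, $\varphi(ts)\le(2t)^r\varphi(s)$ for $t\ge1$. Condition A2 covers points, segments, flats, spheres, cylinders and algebraic sets of bounded degree. A finite union of tame classes is tame, so the components of an approximation may have different shapes. We assume neither compactness of $T$ nor continuity in $\theta$.

The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We use the following standard facts (van den Dries and Miller (1996)).

**F1.** Sets defined from tame sets by Boolean operations and real quantifiers are tame. Rational powers are tame. A tame family of non-empty sets has a tame selection.

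**F2.** A tame subset of $\mathbb R$ is a finite union of points and intervals, whose number is bounded in a tame family. A tame set splits into finitely many connected tame $C^1$ manifolds, on which finitely many given tame functions are continuous. For non-empty tame $E$ we have $\dim(\overline E\setminus E)<\dim E$.

**F3.** As $t\to\infty$, a tame function of $t$ either vanishes eventually or is asymptotic to a non-zero multiple of $t^q$ with $q\in\mathbb Q$.

We also use the preparation theorem (Parusiński (1994); Lion and Rolin (1997); for this form see van den Dries and Speissegger (2002)).

**F4.** Let finitely many tame functions $f_i(z,y)\ge0$ be given on a tame set, where $y\in\mathbb R$. The set splits into finitely many graphs of tame functions of $z$ and *bands*

$$\{(z,\xi(z)\pm u):z\in B,\ u_0(z)<u<u_1(z)\}.$$

For each band the sign is fixed, $B,\xi,u_0$ are tame, $0\le u_0<u_1$, and $u_1$ is tame or identically $\infty$. On the band,

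$$\tfrac12g_i(z)u^{q_i}\le f_i\le2g_i(z)u^{q_i}$$

with tame $g_i\ge0$ and rational $q_i$.

### 2.2. General properties of integrals and suprema

**Definition 2.1.** A function $f\ge0$ on a tame set is *log-tame of degree* $b$ if, uniformly on that set,

$$f\asymp\sum_{j=1}^Jg_j\prod_{i=1}^b\log h_{ij}\tag{1}$$

with tame functions $g_j\ge0$ and $h_{ij}\ge4$.

This property is preserved by sums, by composition with tame maps, and by gluing over finite tame partitions.

The next lemma is a version of known results: see Comte, Lion and Rolin (2000) and Cluckers and Miller (2011) for integrals, and Buggenhout, Stout and Vandebrouck (2026) for suprema. We give a direct proof of the form that we need.

**Lemma 2.1.** *Let $f(z,y)$, $y\in\mathbb R^l$, be log-tame of degree $b$.*

a) *If $f(z,\cdot)$ is integrable for every $z$, then $\int f(z,y)\,dy$ is log-tame of degree $b+l$.*

b) *If $f(z,\cdot)$ is bounded for every $z$, then there are finitely many tame maps $y_j(z)$ such that*
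$$\sup_yf(z,y)\le C\max_jf(z,y_j(z)).$$
*In particular, the supremum is log-tame of degree $b$.*

*Proof.* We treat $l=1$ and then iterate. The proof will show that a one-dimensional integral diverges on a tame set of parameters. By Tonelli's theorem, replacing it by zero on this set does not affect the later integrations.

It suffices to consider one term of (1) on one piece given by F4. A graph contributes nothing to a) and supplies its own map in b). On a band, let $\tau=\log u$ range over $I=(\log u_0,\log u_1)$. The term is comparable to

$$G(\tau)=g(z)e^{q\tau}\prod_{i=1}^b\ell_i(\tau),\qquad\ell_i(\tau)=\log h_i(z)+q_i\tau\ge\log2,$$

where $g,h_i$ are tame. We may assume $g>0$. Since $du=e^\tau d\tau$ only changes $q$ to $q+1$, it is enough to study $\sup_IG$ and $\int_IG\,d\tau$ for each rational $q$. Note that

$$\ell_i(\tau)\le C(1+|\tau-\tau'|)\,\ell_i(\tau'),\qquad\tau,\tau'\in I.\tag{2}$$

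Let $q>0$. Both quantities are finite exactly when $u_1<\infty$. Put $u^*=(u_0+u_1)/2$ and $\tau^*=\log u^*$, so that $\tau\le\tau^*+\log2$ on $I$. By (2), we have $G(\tau)\le CG(\tau^*)e^{-q|\tau-\tau^*|/2}$ on $I$, and $G(\tau)\asymp G(\tau^*)$ when $|\tau-\tau^*|\le1$. Hence

$$\sup_IG\asymp G(\tau^*),\qquad\int_IG\,d\tau\asymp G(\tau^*)\min(1,|I|)\asymp G(\tau^*)(1-u_0/u_1).$$

The case $q<0$ follows on replacing $u$ by $1/u$.

Let $q=0$ and let $I$ be bounded. Take $u^*=\sqrt{u_0u_1}$, so that $\tau^*$ is the midpoint of $I$. As $\ell_i$ is positive and affine, $\ell_i\le2\ell_i(\tau^*)$ on $I$ and $\ell_i\ge\ell_i(\tau^*)/2$ on its middle half. Therefore

$$\sup_IG\asymp G(\tau^*),\qquad\int_IG\,d\tau\asymp G(\tau^*)|I|\asymp G(\tau^*)(1-u_0/u_1)\log(4u_1/u_0).$$

Finally, let $q=0$ and let $I$ be unbounded. The integral diverges. The supremum is finite only if all $q_i$ vanish, and then any tame choice of $u^*$ will do.

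In each case $u^*$ is tame and $G(\tau^*)$ is log-tame of degree $b$. □

Part b) also applies when $y$ ranges over $T$. We extend $f$ by zero and replace any value $y_j(z)\notin T$ by a fixed point of $T$.

**Definition 2.2.** A measure is *tame* if it is a finite sum of measures having tame densities with respect to surface measure on disjoint tame $C^1$ manifolds. The manifolds may have different dimensions, including zero.

**Lemma 2.2.** *Let $\nu$ be a tame measure and $E_z$ a tame family with $\nu(E_z)<\infty$. Then $\nu(E_z)$ is log-tame. If $\nu$ is the $n$-dimensional Hausdorff measure on a tame set of dimension $n\ge1$, the degree can be taken to be $n-1$.*

*Proof.* Split each $n$-dimensional manifold according to which coordinate projection onto $\mathbb R^n$ has the largest absolute Jacobian. This Jacobian is at least $\binom mn^{-1/2}$. On each part the fibres of the projection are discrete, so they have bounded cardinality by F2. Ordering each fibre lexicographically gives finitely many tame parts on which the projection is injective.

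On each part, surface measure is thus the image, under a tame injection, of a measure with tame density $\asymp1$ on a tame subset of $\mathbb R^n$. Now apply Lemma 2.1 a). For the last assertion, note that the first integration of an indicator function gives a sum of boundedly many interval lengths, which is tame. □

**Lemma 2.3.** *Let $f(x,\delta)$ be log-tame of degree $b$ on $E\times(0,1/2]$. There are a tame function $w\ge2$ and a finite tame partition of $E$ such that, on each piece,*

$$\psi(\delta)/w(x)\le f(x,\delta)\le w(x)\psi(\delta)\qquad\text{for }\delta\le1/w(x).$$

*Here $\psi$ depends only on the piece, and either $\psi=0$ or $\psi(\delta)=\delta^\lambda\log^\beta(1/\delta)$ with $\lambda\in\mathbb Q$ and $\beta\in\{0,\dots,b\}$.*

*Proof.* Apply F4, in the variable $\delta$, to the functions in (1). For each $x$, one band contains all small $\delta$. There $u=\delta$ if $\xi(x)=0$, and otherwise $u\asymp|\xi(x)|$ for $\delta\le|\xi(x)|/2$.

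After partitioning $E$, each $g_j$ and $h_{ij}$ is therefore comparable to an expression $g(x)\delta^q$ for $\delta$ below a tame threshold. Here $g$ is tame, and is positive or identically zero. For $h_{ij}$ we must have $q\le0$. After lowering the threshold, $\log h_{ij}$ lies between positive tame multiples of $\log(1/\delta)$ if $q<0$, and between positive tame functions of $x$ if $q=0$.

Among the non-zero terms of (1), select the smallest power of $\delta$ and then the largest power of the logarithm. This gives $\psi$. □

**Lemma 2.4.** *Let $f\le1$ be log-tame. There is a tame function $f^\circ\ge0$ such that, for every $\gamma\in(0,1)$,*

$$f^\circ\le f\le C_\gamma(f^\circ)^{1-\gamma}.$$

*Proof.* In (1) the functions $g_j$ are bounded, and $\log h_{ij}\le Ct$ on $\{g_j\ge1/t\}$. So the supremum of $h_{ij}$ over this set is a finite, nondecreasing, tame function of $t$. By F3 it grows at most polynomially. Hence $h_{ij}\le Cg_j^{-N}$ wherever $g_j>0$, for some $N$. Take $f^\circ=c\sum_jg_j$. □

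We call $f^\circ$ a *tame substitute* for $f$.

## 3. Approximation with many sets: the exact order

In this section we add one assumption.

**A3.** $M\subset\mathbb R^m$ is a tame set of dimension $n\ge1$, and $M\subset\bigcup_{\theta}A(\theta)$.

Let $\sigma$ be the $n$-dimensional Hausdorff measure on $M$. It is finite on bounded sets, by the proof of Lemma 2.2. The largest part of a set $E$ that one tube can capture is

$$V(E,\delta)=\sup_{\theta\in T}\sigma(E\cap A_\delta(\theta)).$$

### 3.1. Spreading the tubes

The next proposition provides a random tube that has the largest possible order of size everywhere outside a lower-dimensional set.

**Proposition 3.1.** *Assume A2 and A3. There is a non-empty closed tame set $Z$ with $\dim Z<n$ such that $M\cup Z$ is closed and $M\setminus Z$ is an $n$-dimensional manifold with finitely many components. To each component $U$ corresponds a function*

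$$\psi_U(\delta)=\delta^{\lambda_U}\log^{\beta_U}(1/\delta),\qquad\lambda_U\in\mathbb Q\cap[0,n],\quad\beta_U\in\{0,\dots,n-1\},$$

*with the following properties.*

a) *For every compact $K\subset U$ with $\sigma(K)>0$, we have $V(K,\delta)\asymp\psi_U(\delta)$ as $\delta\to0$.*

b) *Put $\omega(x)=1+|x|+1/d(x,Z)$. There are probability measures $\mu_\delta$ on $T$, $0<\delta\le1/2$, and a function $w=C\omega^{N_0}\ge2$ such that, for every component $U$,*

$$\mu_\delta\{\theta:x\in A_\delta(\theta)\}\ge\psi_U(\delta)/w(x)\qquad\text{for }x\in U,\ \delta\le1/w(x).$$

*Proof.* Consider balls $B(z,R)$ with $z\in\mathbb R^m$ and $0<R<1$. By Lemmas 2.2 and 2.1 b), there are tame maps $\theta_j(z,R,\delta)$, $j\le J$, such that

$$\max_j\sigma\big(B(z,R)\cap A_\delta(\theta_j(z,R,\delta))\big)\ge cV(B(z,R),\delta).\tag{3}$$

Choose $z,R,j$ independently, with $R$ and $j$ uniform and with $z$ having density proportional to $(1+|z|^2)^{-m}$. Let $\mu_\delta$ be the law of $\theta_j(z,R,\delta)$. By Lemma 2.1 a), the function

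$$\rho(x,\delta)=\mu_\delta\{\theta:x\in A_\delta(\theta)\},\qquad x\in M,$$

is log-tame. Apply Lemma 2.3 to it, and refine the resulting partition into manifolds on which $w$ is continuous. Let $Z$ be the closure of the union of the lower-dimensional pieces and the frontiers $\overline S\setminus S$ of all pieces $S$. Add a point if this set is empty.

Each component $U$ of $M\setminus Z$ lies in one piece. Let $\psi_U$ be the function given there by Lemma 2.3; for the moment it may be zero. On every compact $K\subset U$ we have $\rho(x,\delta)\asymp\psi_U(\delta)$ uniformly for small $\delta$. If $\sigma(K)>0$, Fubini's theorem gives

$$\int\sigma(K\cap A_\delta(\theta))\,\mu_\delta(d\theta)=\int_K\rho(x,\delta)\,\sigma(dx)\asymp\psi_U(\delta).\tag{4}$$

In particular, $V(K,\delta)\ge c\psi_U(\delta)$.

For the reverse inequality, fix $x_0\in U$. Choose $\varepsilon<1/4$ so that $K'=M\cap\overline B(x_0,4\varepsilon)$ is a compact subset of $U$. The event $|z-x_0|<\varepsilon$, $2\varepsilon<R<3\varepsilon$ has a positive probability that does not depend on $\delta$. On this event,

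$$B(x_0,\varepsilon)\subset B(z,R)\subset B(x_0,4\varepsilon).$$

Thus (3) and (4) yield

$$V(B(x_0,\varepsilon),\delta)\le C\int\sigma(K'\cap A_\delta(\theta))\,\mu_\delta(d\theta)\le C\psi_U(\delta).$$

Covering $K$ by finitely many such balls proves a).

By A3, some tube contains $B(x_0,\delta)$, so $V(B(x_0,\varepsilon),\delta)\ge c\delta^n$. Hence $\psi_U\ne0$ and $\lambda_U\le n$. Also $\lambda_U\ge0$, because $\rho\le1$. The function $\delta\mapsto V(K',\delta)$ is log-tame of degree $n-1$, so Lemma 2.3 gives $\beta_U\le n-1$.

Finally, the sets $\{x\in M\setminus Z:\omega(x)\le t\}$ are compact. The maximum of $w$ on them is a finite tame function of $t$, so $w\le C\omega^{N_0}$ by F3. Replacing $w$ by this larger function gives b). □

We call $(\lambda_U,\beta_U)$ the *type* of $U$. By a), it is determined by single tubes. Similar pairs describe volumes of sublevel sets in singular learning theory (Watanabe (2009)).

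The case $\lambda_U=0$ is degenerate. Single members of $\mathcal A$ then approximate portions of $U$ of fixed size arbitrarily well, as happens when lines are fitted to a polygon.

### 3.2. The order of the optimal loss

Let $P\ll\sigma$. Among the components of positive probability, choose $U^*$ with the largest $\lambda_U$ and, subject to this, the smallest $\beta_U$. Denote its type by $(\lambda,\beta)$.

We also consider trimming, in the spirit of Cuesta-Albertos, Gordaliza and Matrán (1997):

$$W_k^\gamma(P)=\inf\Big\{\int_E\varphi(d(x,A))\,P(dx):A\in\mathcal A_k,\ P(E)\ge1-\gamma\Big\}.$$

**Theorem 3.1.** *Assume A1–A3. There is a constant $N$, depending only on $M$ and $\mathcal A$, with the following property. Let $P\ll\sigma$, suppose that $\lambda>0$, and put*

$$\delta_k=(k\log^\beta k)^{-1/\lambda}.$$

*Then, as $k\to\infty$:*

a) *$W_k(P)\ge c\,\varphi(\delta_k)$;*

b) *$W_k(P)\asymp\varphi(\delta_k)$, provided that*
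$$\int\big(1+|x|+1/d(x,Z)\big)^{Nr}P(dx)<\infty;\tag{5}$$

c) *$W_k^\gamma(P)\asymp\varphi(\delta_k)$ for each $0<\gamma<P(U^*)$, whether or not (5) holds.*

*Proof.* Write $\psi=\psi_{U^*}$. Then $\psi(\delta_k)\asymp1/k$, and $\psi_U\ge c\psi$ on $(0,1/2]$ whenever $P(U)>0$. Moreover,

$$\psi(t\delta)\ge c\,t^\lambda(1+\log t)^{-\beta}\psi(\delta)\qquad\text{for }t\ge1,\ t\delta\le1/2.\tag{6}$$

*Lower bounds.* Let $0\le\gamma<P(U^*)$. Choose $\varepsilon>0$ and a compact set $K\subset U^*$ such that $P(K)\ge\gamma+2\varepsilon$ and the density of $P$ is bounded on $K$. If $c_0>0$ is small enough, then Proposition 3.1 a) and (6) give, for all large $k$ and all $A\in\mathcal A_k$,

$$P\{x\in K:d(x,A)\le c_0\delta_k\}\le Ck\psi(c_0\delta_k)\le\varepsilon.$$

Thus $P\{d(x,A)>c_0\delta_k\}\ge\gamma+\varepsilon$, and

$$W_k^\gamma(P)\ge\varepsilon\varphi(c_0\delta_k)\ge c\varphi(\delta_k).$$

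The case $\gamma=0$ is a).

*Upper bounds.* Fix $\theta_1\in T$. Enlarging the constants in $w$, we may assume that $d(x,A(\theta_1))\le w(x)$. Draw $\theta_2,\dots,\theta_k$ independently from a probability measure that dominates

$$\sum_{j\ge0:\ 2^j\delta_k\le1/2}\frac{\mu_{2^j\delta_k}}{2(j+1)^2}.$$

Let $D(x)$ be the distance from $x$ to $A(\theta_1)\cup\dots\cup A(\theta_k)$. Fix $x$ in a component of positive probability and write $w=w(x)$.

If $2^j\delta_k\le1/w$, then Proposition 3.1 b) and (6) give

$$\Pr\{D(x)>2^j\delta_k\}\le\exp\Big(-\frac{c\,k\,\psi(2^j\delta_k)}{(j+1)^2w}\Big)\le\exp\big(-c\,2^{j\lambda/2}/w\big).$$

If $2^j\delta_k>1/w$, then $D(x)\le w<w^22^j\delta_k$. So, for every $j\ge0$,

$$\Pr\{D(x)>w^22^j\delta_k\}\le\exp\big(-c\,2^{j\lambda/2}/w\big).$$

Given $t\ge1$, choose $j$ with $2^j\le tw^{2/\lambda}<2^{j+1}$. We obtain

$$\Pr\{D(x)>t\,w^{2+2/\lambda}\delta_k\}\le\exp(-ct^{\lambda/2}),$$

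with $c$ independent of $x$ and $k$. By A1,

$$\mathbb E\,\varphi(D(x))\le C\,w(x)^{(2+2/\lambda)r}\varphi(\delta_k).\tag{7}$$

Let $N=N_0(2+2/\lambda_0)$, where $\lambda_0$ is the least positive $\lambda_U$. Integrating (7) with respect to $P$ proves b). Integrating it over a compact subset of $M\setminus Z$ of probability at least $1-\gamma$ proves c). □

The random sets in this proof depend on $P$ only through $(\lambda,\beta)$, and they do not depend on $\varphi$.

**Corollary 3.1.** *In the setting of Theorem 3.1, we have $W_k(P)\asymp\varphi(\delta_k)$ in each of the following cases:*

a) *the support of $P$ is a compact subset of $M\setminus Z$;*

b) *the density of $P$ is tame, and $r$ is sufficiently small;*

c) *$M$ is bounded, the density belongs to $L^q(\sigma)$ for some $q>1$, and $r$ is sufficiently small.*

*Proof.* Case a) is immediate. In case b), $P\{\omega>1/\delta\}$ is log-tame and tends to zero with $\delta$. By Lemma 2.3 it is $O(\delta^c)$, which gives (5) for small $r$. In case c), apply the same argument to $\sigma$ and use Hölder's inequality. □

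**Example 3.1.** Points have type $(n,0)$, which recovers the order in Zador's theorem. On $M=\mathbb R^m$, flats and spheres of dimension $j<m$ have type $(m-j,0)$.

**Example 3.2.** Every pair with rational $0<\lambda\le1$ and $\beta\in\{0,\dots,n-1\}$ occurs. Take $M=\mathbb R^n\times\{0\}$, and let $\mathcal A$ consist of the horizontal translates of the graph of $|x_1\cdots x_{\beta+1}|^{1/\lambda}$ over $[-1,1]^n$. This function is Lipschitz, so on the cube its value is comparable to the distance from $(x,0)$ to the graph. A tube therefore captures volume $\asymp\delta^\lambda\log^\beta(1/\delta)$, already in any fixed neighbourhood of the centre of the cube. It captures only $O(\delta)$ outside the cube.

**Example 3.3.** Condition (5) cannot be omitted, even for the uniform distribution on $M=(0,1)^2$. Let

$$A(u,v)=[u,u+v^2]\times\{v\},\qquad u\in\mathbb R,\quad0<v<1.$$

The type is $(1,0)$. The strip $\{x_2<\sqrt\delta\}$ has probability $\sqrt\delta$, while a tube meeting it has area at most $12\delta^2$. For $\delta=(24k)^{-2/3}$, any $k$ tubes therefore miss half of the strip. With $\varphi(s)=s^r$ this gives $W_k(P)\ge ck^{-(2r+1)/3}$, which is of larger order than $k^{-r}$ when $r>1$.

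*Remark.* In this section $d(x,A(\theta))$ can be replaced by any nonnegative tame function of $(x,\theta)$ that is continuous in $x$ and vanishes for some $\theta$ at each $x\in M$. Continuity still ensures $\psi_U\ne0$, and only the bound $\lambda_U\le n$ is lost.

## 4. Approximation of tame distributions

Example 3.3 shows that a shrinking region can dominate the loss. We now prove that, for tame $P$, tame families of such regions account for the whole exponent. Assumption A3 is no longer needed.

### 4.1. Obstructions

Let $P$ be a tame probability measure and put

$$V_P(E,\delta)=\sup_{\theta\in T}P(E\cap A_\delta(\theta)).$$

**Definition 4.1.** A pair $(a,s)\in\mathbb Q^2$ is an *obstruction* if there is a tame family $E_t\subset\mathbb R^m$ such that, for all large $t$,

$$P(E_t)\ge t^{-a},\qquad V_P(E_t,t^{-s})\le P(E_t)/t.$$

Taking $t=2k$, we see that an obstruction implies

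$$P\{d(x,A)>(2k)^{-s}\}\ge\tfrac12(2k)^{-a}\tag{8}$$

for all large $k$ and all $A\in\mathcal A_k$. Our aim is a converse.

Write $\kappa(dv)=dv/(v_1\cdots v_n)$ on $(0,\infty)^n$. For $n=0$ this is the unit mass on a one-point space. Call a family of functions $F_t\ge0$ *balanced* if $F_t(v')\le CF_t(v)$ whenever $1/2\le v_i'/v_i\le2$ for all $i$, with $C$ independent of $t$. Sums and products of balanced functions are balanced, as are real powers of positive ones.

**Lemma 4.1.** *Let $E_t$ be a tame family. For large $t$, the set $E_t$ is the disjoint union of a tame $P$-null set and a fixed finite number of charts. Each chart is the image of $(0,\infty)^n$, for some $0\le n\le m$, under a tame family of injections. In its coordinates, $P=F_t\,d\kappa$ with $F_t$ tame and balanced.*

*Proof.* By the proof of Lemma 2.2, it is enough to treat a tame density on a tame family of subsets of $\mathbb R^n$. We show by induction on $n$ that, up to a Lebesgue-null set, there are charts in which finitely many given nonnegative tame functions are balanced, together with the density of Lebesgue measure relative to $\kappa$.

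For $n=0$ this follows from F2. For the induction step, apply F4 to the last coordinate and discard the graphs. On a band, put

$$u=\frac{u_0+u_1v_n}{1+v_n}\quad\text{if }u_1<\infty,\qquad u=u_0+v_n\quad\text{if }u_1=\infty.$$

Then $v_n\,\partial u/\partial v_n$ equals $(u_1-u_0)v_n/(1+v_n)^2$ or $v_n$, respectively. Apply the induction hypothesis on the base of the band to the functions $g_i$ and $u_0$, and also to $u_1$ and $u_1-u_0$ when these are finite. Then $u$, $g_iu^{q_i}$ and $v_n\,\partial u/\partial v_n$ are balanced. By Fubini's theorem, the new density of Lebesgue measure is the density on the base multiplied by $v_n\,\partial u/\partial v_n$. □

The next lemma is the main step. Its exponents do not depend on the family $E_t$, which is what allows it to be iterated.

**Lemma 4.2.** *Suppose that $(a,s)\in\mathbb Q^2$ is not an obstruction and that $a>0$. Let $\varepsilon\in(0,1)$ be rational and let $E_t$ be a tame family. There are a tame family $E_t'\subset E_t$ and probability measures $\mu_t$ on $T$ such that, for large $t$,*

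$$P(E_t')\le t^{-\varepsilon/2}P(E_t)+t^{-a+(m+2)\varepsilon},\tag{9}$$

$$\mu_t\{\theta:x\in A_{t^{-s}}(\theta)\}\ge t^{-1-(m+5)\varepsilon}\qquad\text{for }x\in E_t\setminus E_t'.\tag{10}$$

*Proof.* We work in one chart of Lemma 4.1 and identify it with $(0,\infty)^n$. Put $\delta=t^{-s}$, $\eta=t^{-\varepsilon}$ and

$$Q(v)=\{v':(1+\eta)^{-1}\le v_i'/v_i\le1+\eta\text{ for all }i\}.$$

Since $F_t$ is balanced,

$$P(Q(v))\asymp\eta^nF_t(v).\tag{11}$$

Throughout the proof $t$ is large.

*Step 1: truncation.* The mass of the chart outside $[u,1/u]^n$ is a log-tame function of $(t,u)$ that tends to zero with $u$. By Lemma 2.3 and F3, it is at most $t^Cu^c$ for $u\le t^{-C}$. Hence, for some integer $L$, the mass outside $\Omega=[t^{-L},t^L]^n$ is at most $t^{-a}$. Note that $\kappa(\Omega)=(2L\log t)^n$.

*Step 2: existence of good tubes.* Call $v$ *heavy* if $P(Q(v))\ge t^{-a+\varepsilon}$. We claim that

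$$V_P(Q(v),\delta)\ge t^{-1-2\varepsilon}P(Q(v))\qquad\text{for all heavy }v.\tag{12}$$

Let $p(t,v)$ and $q(t,v)$ be tame substitutes for $P(Q(v))$ and $V_P(Q(v),\delta)$. Suppose that the system

$$p\ge t^{-a},\qquad q\le t^{-1-\varepsilon}p\tag{13}$$

has a solution $v$ for arbitrarily large $t$. By F2 and F1, it then has a tame solution $v(t)$ for all large $t$. For small $\gamma$, Lemma 2.4 gives

$$V_P(Q(v(t)),\delta)\le C_\gamma(t^{-1-\varepsilon}p)^{1-\gamma}\le C_\gamma t^{\gamma(1+\varepsilon+a)}\,t^{-1-\varepsilon}p\le p/t.$$

Since $t^{-a}\le p\le P(Q(v(t)))$, this makes $(a,s)$ an obstruction. So (13) has no solution for large $t$.

If $v$ is heavy, Lemma 2.4 with small $\gamma$ gives $p\ge t^{-\varepsilon}P(Q(v))\ge t^{-a}$. Hence $q>t^{-1-\varepsilon}p$, which proves (12).

*Step 3: the measure.* By Lemma 2.1 b), there are finitely many tame maps $\theta_j(t,v)$ with

$$\max_jP\big(Q(v)\cap A_\delta(\theta_j(t,v))\big)\ge cV_P(Q(v),\delta).\tag{14}$$

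Let $\nu_t$ be the sum of the images of $t^{-\varepsilon}\kappa|_\Omega$ under these maps. Its total mass tends to zero. The function $\rho(t,x)=\nu_t\{\theta:x\in A_\delta(\theta)\}$ is therefore at most one for large $t$, and it is log-tame by Lemma 2.1 a).

Let $H$ be the part of the chart where $\rho^\circ<t^{-1-(m+5)\varepsilon}$. It is tame jointly in $t$. Outside $H$ we have $\rho\ge t^{-1-(m+5)\varepsilon}$, while Lemma 2.4 gives

$$\rho\le t^{-1-(m+4)\varepsilon}\qquad\text{on }H.\tag{15}$$

*Step 4: the mass of $H$.* Every point $v\in H$ belongs to one of four groups.

(i) The points outside $\Omega$ have mass at most $t^{-a}$.

(ii) At points of $\Omega$ that are not heavy, (11) gives $F_t\le Ct^{-a+(m+1)\varepsilon}$. Their mass is at most $Ct^{-a+(m+1)\varepsilon}\log^nt$.

(iii) Let $G$ be the set of heavy $v\in\Omega$ with $Q(v)\subset H$. By (15), (14), (12) and (11),

$$\begin{aligned}
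t^{-1-(m+4)\varepsilon}P(H)&\ge\int_H\rho\,dP=\int P(H\cap A_\delta(\theta))\,\nu_t(d\theta)\\
&\ge c\,t^{-\varepsilon}\int_Gt^{-1-2\varepsilon}\eta^nF_t\,d\kappa\ \ge\ c\,t^{-1-(m+3)\varepsilon}P(G).
\end{aligned}$$

Thus $P(G)\le Ct^{-\varepsilon}P(E_t)$.

(iv) There remain the points $v\in H$ with $Q(v)\not\subset H$. Let $S_0$ be the complement of $H$ in the chart. Obtain $S_i$ from $S_{i-1}$ by multiplying the $i$-th coordinate by all factors in $[(1+\eta)^{-1},1+\eta]$. The points in question form $S_n\setminus S_0$.

By F2, a line parallel to the $i$-th axis meets $S_{i-1}$ in a number of points and intervals that is bounded independently of $t$ and of the line. So it meets $S_i\setminus S_{i-1}$ in a set of logarithmic length at most $C\eta$. Consequently $S_n\setminus S_0$ has $\kappa$-measure at most $C\eta$ in every box $\prod_i[2^{l_i},2^{l_i+1})$, $l_i\in\mathbb Z$. On each box, $F_t$ varies by a bounded factor. Summing over the boxes gives $P(S_n\setminus S_0)\le C\eta P(E_t)$.

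Let $E_t'$ be the union of the sets $H$ over all charts, together with the null set of Lemma 4.1. The estimates (i)–(iv) give (9). The sum of the measures $\nu_t$ over all charts has mass at most one for large $t$, and any probability measure dominating it satisfies (10). □

**Proposition 4.1.** *Assume A2, let $P$ be tame, and suppose that $(a,s)\in\mathbb Q^2$ is not an obstruction. For every $\varepsilon_0>0$ and all large $t$, there is a union $A$ of at most $t^{1+\varepsilon_0}$ members of $\mathcal A$ with*

$$P\{d(x,A)>t^{-s}\}\le t^{-a+\varepsilon_0}.$$

*Proof.* The case $a\le0$ is trivial. Otherwise, choose a rational $\varepsilon\in(0,1)$ with $(m+6)\varepsilon<\varepsilon_0$. Starting from $E_t=\mathbb R^m$, apply Lemma 4.2 successively $l=\lceil2a/\varepsilon\rceil$ times. By (9), the last set has probability at most $t^{-a}+l\,t^{-a+(m+2)\varepsilon}$.

Draw $\lceil t^{1+(m+6)\varepsilon}\rceil$ independent parameters from each of the $l$ measures. By (10), a point outside the last set is missed by all the tubes with probability at most $\exp(-t^\varepsilon)$. The expected uncovered mass is therefore at most $t^{-a+\varepsilon_0}$ for large $t$. □

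### 4.2. The existence of the exponent

We use the conventions $\inf\emptyset=\infty$ and $-\log0=\infty$.

**Theorem 4.1.** *Assume A2. Let $P$ be a tame probability measure, let $\varphi(u)=u^r$ with $r>0$, and suppose that $\int|x|^rP(dx)<\infty$. Then the limit*

$$\alpha(r)=\lim_{k\to\infty}\frac{-\log W_k(P)}{\log k}$$

*exists in $[0,\infty]$, and*

$$\alpha(r)=\inf\{a+rs:(a,s)\text{ is an obstruction}\}.$$

*Proof.* Denote the infimum by $\alpha$. By (8), every obstruction gives $W_k(P)\ge\frac12(2k)^{-a-rs}$ for large $k$. So the upper limit is at most $\alpha$. Also $\alpha\ge0$, because $W_k(P)\le W_1(P)<\infty$.

By Lemmas 2.2 and 2.3, the tail $P\{|x|>R\}$ either vanishes eventually or has order $R^{-q}\log^bR$ with $b\ge0$. In the second case the moment assumption forces $q>r$. Hence $P$ has a finite moment of some order $r'>r$.

Fix a real $\alpha'<\alpha$ and a rational $\varepsilon>0$. Choose a positive integer $J$ with $\min(r,r'-r)J\varepsilon\ge\alpha'$. For each integer $j$ with $|j|\le J$, choose $a_j\in\mathbb Q$ such that

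$$\alpha'-\varepsilon<a_j+rj\varepsilon<\alpha'.$$

None of the pairs $(a_j,j\varepsilon)$ is an obstruction. Let $A$ be the union of a fixed member $A_0\in\mathcal A$ and the sets given for these pairs by Proposition 4.1. For large $t$, it uses at most $(2J+2)t^{1+\varepsilon}$ members, and

$$P\{d(x,A)>t^{-j\varepsilon}\}\le t^{-a_j+\varepsilon},\qquad|j|\le J.$$

We split $W(A,P)$ according to the size of $d(x,A)$. The region $d(x,A)\le t^{-J\varepsilon}$ contributes at most $t^{-\alpha'}$. The region $t^{-j\varepsilon}<d(x,A)\le t^{-(j-1)\varepsilon}$ contributes at most

$$t^{-r(j-1)\varepsilon-a_j+\varepsilon}\le t^{-\alpha'+(r+2)\varepsilon}.$$

The region $d(x,A)>t^{J\varepsilon}$ contributes at most

$$t^{-(r'-r)J\varepsilon}\int d(x,A_0)^{r'}P(dx)\le Ct^{-\alpha'}.$$

Choosing $t$ so that $k=(2J+2)t^{1+\varepsilon}$, we obtain

$$\liminf_{k\to\infty}\frac{-\log W_k(P)}{\log k}\ge\frac{\alpha'-(r+2)\varepsilon}{1+\varepsilon}.$$

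Now let $\varepsilon\to0$ and $\alpha'\uparrow\alpha$. □

The same proposition applies to uniform approximation. It shows that compact tame sets have a covering exponent with respect to every tame class.

**Corollary 4.1.** *Assume A2. For a non-empty compact tame set $K$, put*

$$e_k(K)=\inf_{A\in\mathcal A_k}\max_{x\in K}d(x,A).$$

*Then $-\log e_k(K)/\log k$ converges in $[0,\infty]$.*

*Proof.* Split $K$ into tame manifolds, and let $P$ be the normalized sum of their surface measures. Its support is $K$, so $\inf_{x\in K}P(B(x,u))>0$ for each $u>0$. By Lemma 2.4, the corresponding infimum of a tame substitute is positive, and it is tame in $u$. Thus F3 gives an integer $L$ with $P(B(x,u))\ge u^L$ for all $x\in K$ and small $u$.

Let $s^*$ be the infimum of $s$ over all obstructions. By (8), the upper limit in question is at most $s^*$. The lower limit is nonnegative, since $e_k(K)$ is bounded.

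For rational $0<s<s^*$, apply Proposition 4.1 with $a=Ls+1$ and $\varepsilon_0<1$. The uncovered mass is less than $t^{-Ls}$, so every ball $B(x,t^{-s})$ with $x\in K$ contains a covered point. Hence $e_k(K)\le2t^{-s}$ for $k=t^{1+\varepsilon_0}$ large. Let $\varepsilon_0\to0$ and $s\uparrow s^*$. □

*Remark.* By Theorem 4.1, $\alpha(r)$ is concave in $r$. For tame $P$ in the setting of Theorem 3.1, Corollary 3.1 gives $\alpha(r)=r/\lambda$ for small $r$, and Example 3.3 shows that this can fail for larger $r$. We have not proved that finite values of $\alpha(r)$ are rational for all rational $r$. Nor do we claim that the ratio $W_k(P)/\varphi(\delta_k)$ in Theorem 3.1 converges.
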